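\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}

\title{Real solutions of the likelihood equations\\ of the $\beta$-stochastic blockmodel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bortner, Garbett, Gross, McClain, Krawzik, and Young showed that the number of complex solutions to the likelihood equations of the log-linear $\beta$-stochastic blockmodel is a product of Eulerian numbers. We ask how many of these solutions are real. Whenever the maximum likelihood estimate exists, we show that their count is attained, that every solution is real, and that the solutions are indexed by subsets of the vertices. The monodromy group is nevertheless a full product of symmetric groups. We then characterize, by the signs of minors, the positive dyad weights for which the weighted $\beta$-model on $n$ vertices has exactly $2^{n-1}-n$ solutions, all real, for all positive data. As a consequence, if the block parameters are known instead of estimated, then the solutions are real for all block sizes and all positive data exactly when the matrix of block parameters has only one positive eigenvalue.
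\end{abstract}

\section{Introduction}

Fitting a \emph{log-linear model} amounts to intersecting a toric variety with an affine space determined by the data. By Birch's theorem, the maximum likelihood estimate (MLE) is the only positive point of the intersection \cite{Sul}. The number of complex points, for generic data, is the \emph{maximum likelihood degree} (ML degree) \cite{CHKS}. The number of real points lies between these two counts and usually depends on the data. We study it for the \emph{$\beta$-stochastic blockmodel} ($\beta$-SBM), a network model with one parameter for each vertex and one for each pair of blocks.

The complex count for this model is known. Bortner, Garbett, Gross, McClain, Krawzik, and Young \cite{BGG} proved that with $k\ge2$ blocks of sizes $n_1,\dots,n_k$ the ML degree is
\begin{equation}\label{eq:count}
\prod_{i:\,n_i\ge2}\bigl(2^{n_i}-n_i-1\bigr).
\end{equation}
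Each factor is the degree, and also the ML degree, of the toric variety of a second hypersimplex \cite{DST,ABB}. The same factors appear for Brownian motion tree models \cite{BCE}, where the product comes from toric fiber products \cite{AKK}. If the second hypersimplex is given weights, its ML degree drops exactly when a principal minor of order at least four of the weight matrix vanishes \cite{CHKO}, and the size of the drop is studied in \cite{Old}. All of these results count complex solutions.

Some models are known to have only real critical points for positive data. The classical case is that of linear models \cite{Var}, and a recent one is the squared Grassmannian \cite{Fri}. The earlier result closest to our equations is due to O'Leary \cite{OL}, who extended a theorem of Marshall and Olkin: a positive definite matrix has exactly one symmetric diagonal scaling with given positive row sums for each sign pattern of the scaling. The matrices of network models have zero diagonal, so they are never definite.

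Our first theorem (Theorem~\ref{thm:main}) says that the likelihood equations of the $\beta$-SBM have exactly \eqref{eq:count} solutions for \emph{all} data for which the MLE exists, and that all of them are real. It also explains the formula: a solution chooses a subset with at least two elements in every block that has one. In addition we find the monodromy group for all block sizes. For individual likelihood problems such groups were computed in \cite{GMS,HRS}.

Our second theorem (Theorem~\ref{thm:weights}) determines how far reality extends when the dyads of a single block carry arbitrary positive weights. The answer is a finite list of sign conditions on principal and almost principal minors. It rests on the Reality Lemma (Lemma~\ref{lem:reality}), which identifies all real symmetric matrices with nonzero principal minors whose scalings to positive row sums are always real or purely imaginary. O'Leary's theorem covers the positive definite ones. For two blocks with known block parameters, it follows that nonreal solutions occur for some block sizes and data exactly when the parameters favor edges within blocks.

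Section~\ref{sec:background} sets up the models and their equations. Section~\ref{sec:main} states the theorems and their corollaries. These are proved in Section~\ref{sec:proofs}, except for the Reality Lemma, to which Section~\ref{sec:reality} is devoted.

\section{Background}\label{sec:background}

\subsection{The \texorpdfstring{$\beta$}{beta}-Stochastic Blockmodel and Its Likelihood Equations}

Let $V=V_1\sqcup\dots\sqcup V_k$ with $|V_i|=n_i\ge1$, and let $E$ be the set of \emph{dyads}, the two-element subsets of $V$. For $p\in\C^E$, put $d_v(p)=\sum_{w\ne v}p_{vw}$, and let $m_{ij}(p)$ be the sum of $p$ over the dyads with one end in $V_i$ and the other in $V_j$. The design matrix $A$ sends $p$ to the list of all $d_v(p)$ and $m_{ij}(p)$. The variety $X$ of the model $\mathcal M(n_1,\dots,n_k)$ is the Zariski closure of the set of points
\[
p_{vw}=\beta_v\beta_w\alpha_{ij}\qquad(v\in V_i,\ w\in V_j,\ \alpha_{ij}=\alpha_{ji}).
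\]
The \emph{likelihood equations} for data $u$ are
\begin{equation}\label{eq:lik}
p\in X,\qquad Ap=Au.
\end{equation}
This is the system whose solutions are counted in \cite{BGG}. It governs estimation when the dyads carry independent Poisson counts with means $p_{vw}$. We make no claim about the logistic parametrization. Since $\mathcal M(n)$ and $\mathcal M(n-1,1)$ have the same equations \cite{BGG}, it suffices to treat $k\ge2$.

We call $u\in\R^E$ \emph{admissible} if $Au=Au'$ for some $u'$ with all entries positive. For nonnegative $u$, this is the condition for the MLE to exist, and \eqref{eq:lik} then has exactly one positive solution \cite{Sul}. The \emph{monodromy group} consists of the permutations of the solutions obtained by moving $u$ around loops of generic complex data. It equals the Galois group of \eqref{eq:lik} over $\C(u)$ \cite{Har}.

\subsection{The Weighted \texorpdfstring{$\beta$}{beta}-Model}

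A \emph{weight matrix} is a real symmetric $n\times n$ matrix $W$, with $n\ge3$, whose diagonal is zero and whose other entries are positive. For $x\in\C^n$, let $p(x)_{vw}=W_{vw}x_vx_w$, and let $X_W$ be the Zariski closure of the set of these points. The likelihood equations of the \emph{weighted $\beta$-model} are
\begin{equation}\label{eq:wlik}
p\in X_W,\qquad d(p)=d(u).
\end{equation}
The degree vectors of positive data form the open cone over the second hypersimplex,
\[
C_n=\Bigl\{d\in\R^n:\ 0<2d_v<\textstyle\sum_w d_w\text{ for all }v\Bigr\},
\]
and here $u$ is admissible if $d(u)\in C_n$. We write $Y_n$ for $X_W$ when all weights equal $1$. Every $X_W$ is a coordinate rescaling of $Y_n$, so it is an irreducible cone of dimension $n$ and degree
\[
\nu(n)=2^{n-1}-n
\]
by \cite{DST}. For any real symmetric matrix $S$, define $F_S\colon\C^n\to\C^n$ by $F_S(x)_v=x_v(Sx)_v$. Then $d(p(x))=F_W(x)$.

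A \emph{star} is a vector $p$ supported on the dyads through one vertex $v$. Stars belong to $X_W$, as one sees by letting $x_v\to\infty$ and the other coordinates tend to zero. They satisfy $2d_v=\sum_wd_w$, so they never solve \eqref{eq:wlik} for admissible data.

The second part of the next lemma is essentially known \cite{ABB,BCE,CHKO}. We include a proof because we need it for every fiber.

\begin{lemma}\label{lem:finite}
Let $W$ be a weight matrix.
\begin{enumerate}
\item A point of $X_W$ that is not a star equals $p(x)$ for some $x$ with at least three nonzero entries. This $x$ is unique up to sign and is a local holomorphic coordinate on $X_W$.
\item If all principal minors of $W$ of order at least two are nonzero, then $d\colon X_W\to\C^n$ is finite of degree $\nu(n)$. Otherwise no fiber has exactly $\nu(n)$ points.
\end{enumerate}
\end{lemma}

\begin{proof}
For Part 1 we may take all weights to be $1$. On $Y_n$ we have $p_{ab}p_{ce}=p_{ac}p_{be}$ for any four distinct vertices. Hence a support containing two disjoint dyads contains a triangle, and a support without a triangle is that of a star. If $p_{12}p_{13}p_{23}\neq0$, these three entries determine $(x_1,x_2,x_3)$ up to sign. Set $x_v=p_{1v}/x_1$ for $v>3$. The relations above give $p=p(x)$, and the construction is locally holomorphic.

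For Part 2, suppose that $p\in X_W$ is nonzero and $d(p)=0$. Then $p$ is not a star, so $p=p(x)$, and the principal submatrix of $W$ on the support of $x$ is singular. If no such $p$ exists, the linear projection $d$ of the cone $X_W$ is finite, and its degree is $\deg X_W$.

Conversely, a null vector of a principal submatrix of order at least two has at least two nonzero entries. Extending it by zeros gives $p(x)\ne0$ with $d(p(x))=0$. The projective closures of $X_W$ and of the affine space $d(p)=d(u)$ then meet at infinity. Their intersection has at most $\nu(n)$ irreducible components by B\'ezout's inequality \cite[Example 12.3.1]{Ful}. So a finite fiber has fewer than $\nu(n)$ points.
\end{proof}

For unit weights the principal minors of order $r$ equal $(-1)^{r-1}(r-1)$, so $d\colon Y_n\to\C^n$ is finite. We recall the standard properties of a finite map of degree $\nu$ from an irreducible variety onto $\C^n$. Every fiber has at most $\nu$ points. The fibers with exactly $\nu$ points lie over a Zariski open set, over which the map is a covering. They are the fibers at all of whose points the map is a local isomorphism. We also use the fact that an isolated solution of $n$ holomorphic equations in $n$ unknowns persists under small perturbations of the equations.

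\section{The Main Theorems}\label{sec:main}

Call $T\subseteq V$ \emph{large} if $|T\cap V_i|\ge\min(2,n_i)$ for all $i$. The number of large sets is \eqref{eq:count}. For $v\in V_i$, write $p_{v*}=\sum_{w\notin V_i}p_{vw}$.

\begin{theorem}[Reality of the $\beta$-SBM]\label{thm:main}
Consider $\mathcal M(n_1,\dots,n_k)$ with $k\ge2$.
\begin{enumerate}
\item For every admissible $u$, the number of complex solutions of \eqref{eq:lik} is exactly \eqref{eq:count}. All solutions are real and have no zero coordinate.
\item For every admissible $u$, the map $p\mapsto T=\{v:p_{v*}>0\}$ is a bijection from the solutions to the large sets, and the MLE corresponds to $T=V$. For $v,w$ in different blocks, $p_{vw}<0$ if and only if exactly one of them lies in $T$. For $v,w\in V_i$, we have $p_{vw}<0$ if and only if $V_i\not\subseteq T$ and both or neither of them lie in $T$.
\item The monodromy group is the product of symmetric groups $\prod_{i:\,n_i\ge3}\mathfrak S_{2^{n_i}-n_i-1}$.
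\end{enumerate}
\end{theorem}

\begin{example}
Take $V_1=\{1,2,3\}$, $V_2=\{4,5,6\}$, and $u_{vw}=1$ for all dyads. There are $16$ solutions. The one with $T=\{1,2,4,5,6\}$ equals $1$ on the dyads inside $V_2$, and
\[
p_{12}=-7,\qquad p_{13}=p_{23}=5,\qquad p_{1w}=p_{2w}=\tfrac73,\qquad p_{3w}=-\tfrac53\qquad(w\in V_2).
\]
\end{example}

\begin{remark}
By Part 3, the MLE of a model with $k\ge2$ is expressible by radicals as a function of the data if and only if every block has at most three vertices.
\end{remark}

We turn to weights. For $K\subseteq[n]$ and $v,w\notin K$, let $[K;v,w]$ be the minor of $W$ with rows $K,v$ and columns $K,w$, where $K$ is listed first and in the same order both times.

\begin{theorem}[Classification of Weights]\label{thm:weights}
For an $n\times n$ weight matrix $W$, the following are equivalent.
\begin{enumerate}
\item[(a)] For every admissible $u$, the system \eqref{eq:wlik} has exactly $2^{n-1}-n$ complex solutions, and all of them are real.
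\item[(b)] Both of the following conditions hold.
\begin{enumerate}
\item[(i)] For each $2\le r\le n$, the principal minors of order $r$ are nonzero and have a common sign $\varepsilon_r$.
\item[(ii)] If $2\le r\le n-3$ and $\varepsilon_r\varepsilon_{r+2}=\varepsilon_{r+1}\varepsilon_{r+3}=-1$, then $[K;v,w]\,[K;w,l]\,[K;l,v]$ has sign $\varepsilon_{r+1}$ for all $K$ of size $r$ and all distinct $v,w,l\notin K$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{example}
Unit weights have $\varepsilon_r=(-1)^{r-1}$, so (ii) is vacuous. For a very different signature, let $W$ be nonsingular with exactly two negative eigenvalues. Every $3\times3$ weight matrix already has two negative eigenvalues. By interlacing, a principal submatrix of $W$ of order $r\ge3$ therefore has two negative and $r-2$ positive eigenvalues. Thus $\varepsilon_r=1$ for $r\ge3$, and (b) holds again.
\end{example}

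Fixing the block parameters of a $\beta$-SBM produces a weighted $\beta$-model, so Theorem~\ref{thm:weights} applies to it.

\begin{corollary}\label{cor:known}
Let $\Omega$ be a symmetric $k\times k$ matrix with positive entries. Given blocks with $n\ge3$ vertices in total, put $W_{vw}=\Omega_{ij}$ for distinct $v\in V_i$ and $w\in V_j$.
\begin{enumerate}
\item If $\Omega$ has exactly one positive eigenvalue, then for all block sizes and all admissible data, \eqref{eq:wlik} has exactly $2^{n-1}-n$ solutions, all real.
\item Otherwise, once all blocks are sufficiently large, \eqref{eq:wlik} has a nonreal solution for some positive data.
\end{enumerate}
\end{corollary}

For $k=2$ the second case is $\Omega_{11}\Omega_{22}>\Omega_{12}^2$, the usual condition for homophily. By contrast, Theorem~\ref{thm:main} shows that when the block parameters are estimated, no amount of homophily in the data creates nonreal solutions.

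Our last corollary concerns the critical points counted in \cite{BCE}.

\begin{corollary}\label{cor:trees}
For every Brownian motion tree model in the sense of \cite{BCE} and every positive definite sample covariance matrix, all complex critical points of the reciprocal log-likelihood function are real.
\end{corollary}

\section{Proof of the Main Theorems}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}

We first solve the equations for one block.

\begin{lemma}\label{lem:oneblock}
Let $n\ge3$ and $d\in\R^n_{>0}$. For each partition of $[n]$ into two parts of size at least two, the fiber of $Y_n$ over $d$ contains a real point that is positive across the parts and negative within them. Every point of the fiber is real. If $d\in C_n$, the fiber consists of these $\nu(n)-1$ points and the MLE.
\end{lemma}

\begin{proof}
Encode the partition by $\sigma\in\{\pm1\}^n$, so that $|\sum_v\sigma_v|\le n-4$. The function
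\[
f(s)=(n-2)s+\sum_v\sigma_v\sqrt{s^2+4d_v}
\]
tends to $\pm\infty$ as $s\to\pm\infty$, so it has a real zero $s$. Put $z_v=\frac12\bigl(s+\sigma_v\sqrt{s^2+4d_v}\bigr)$. Then $\sign z_v=\sigma_v$, $\sum_vz_v=s$, and $-z_v(s-z_v)=d_v$. Hence $p(\ii z)$, whose entries are $-z_vz_w$, is the required point.

There are $2^{n-1}-n-1$ partitions, and they give distinct points. The fiber has at most one further point. That point is real because the fiber is closed under conjugation, and for $d\in C_n$ it is the MLE.
\end{proof}

For $p\in\C^E$, let $q^i$ be the vector on the dyads of $V_i\cup\{*\}$ with entries $p_{vw}$ and $p_{v*}$ for $v,w\in V_i$. Put $c_i=\sum_{j\ne i}m_{ij}$ and $d^i=((d_v)_{v\in V_i},c_i)$, and set $Y_2=\C$. The next lemma is the block contraction of \cite[Section 5]{BGG}, carried out for all blocks at once and extended to all admissible data.

\begin{lemma}\label{lem:contract}
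If $u$ is admissible or generic, then $p\mapsto(q^1,\dots,q^k)$ is a bijection from the solutions of \eqref{eq:lik} to the product over $i$ of the fibers of $Y_{n_i+1}$ over $d^i(u)$. Its inverse is determined by
\begin{equation}\label{eq:glue}
c_ic_j\,p_{vw}=m_{ij}\,q^i_{v*}\,q^j_{w*}\qquad(v\in V_i,\ w\in V_j,\ i\ne j).
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $p_{vw}=\beta_v\beta_w\alpha_{ij}$ with nonzero parameters. Put $B_i=\sum_{v\in V_i}\beta_v$ and $\gamma_i=\sum_{j\ne i}\alpha_{ij}B_j$. Then $p_{v*}=\beta_v\gamma_i$, $c_i=B_i\gamma_i$, and $m_{ij}=\alpha_{ij}B_iB_j$ for $i\neq j$, which gives \eqref{eq:glue}. Moreover $q^i\in Y_{n_i+1}$, with $x_v=\sqrt{\alpha_{ii}}\,\beta_v$ and $x_*=\gamma_i/\sqrt{\alpha_{ii}}$. Both conclusions extend to all of $X$ by continuity. Since $d(q^i)=d^i(p)$ and $c_i(u)\ne0$, the map is well defined and injective.

Conversely, choose a point $q^i$ in each fiber. If $n_i\ge2$, then $d^i(u)$ is generic or lies in $C_{n_i+1}$, so $q^i$ is not a star. Thus $q^i_{vw}=x^i_vx^i_w$ for some vector $x^i$, and this is also true when $n_i=1$. Define $p$ by $q^i$ within block $i$ and by \eqref{eq:glue} between blocks, using the values $c_i(u)$ and $m_{ij}(u)$. Then $p\in X$, with
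\[
\beta_v=x^i_v,\qquad\alpha_{ii}=1,\qquad\alpha_{ij}=m_{ij}x^i_*x^j_*/(c_ic_j).
\]
Summing \eqref{eq:glue} over $w\in V_j$ gives $\sum_{w\in V_j}p_{vw}=m_{ij}q^i_{v*}/c_i$. It follows that $p_{v*}=q^i_{v*}$ and that $p$ has the correct degrees and between-block totals. The within-block totals are then correct because $2m_{ii}=\sum_{v\in V_i}d_v-c_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Parts 1 and 2]
If $n_i=1$, the $i$th fiber is the single positive point $c_i$, and we put $T_i=V_i$. If $n_i\ge2$, apply Lemma~\ref{lem:oneblock} to $V_i\cup\{*\}$. Label the MLE by $T_i=V_i$, and label every other point by the part $T_i$ of its partition that does not contain $*$. Each subset of $V_i$ with at least two elements occurs once as a label, and $q^i_{v*}>0$ exactly when $v\in T_i$. All $c_i$, and all $m_{ij}$ with $i\ne j$, are positive. Both parts now follow from Lemma~\ref{lem:contract}.
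\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Part 3]
We first show that $d\colon Y_n\to\C^n$ has monodromy group $\mathfrak S_{\nu(n)}$ for $n\ge4$. The group is transitive since $Y_n$ is irreducible. As $\C^n$ is simply connected, the group is generated by conjugates of small loops around generic points of the hypersurface components $H$ of the branch locus. A transitive group generated by transpositions is the full symmetric group, so it suffices to show that these loops act by transpositions.

Over a positive point of a hyperplane $2d_v=\sum_wd_w$ lie a star and the $\nu(n)-1$ points of Lemma~\ref{lem:oneblock}. So $H$ is none of these hyperplanes, and the fiber over a generic point $d\in H$ contains no star. We may therefore use the coordinates $x$ and the map $F(x)_v=x_v(s-x_v)$, where $s=\sum_vx_v$. The forms $y_v=s-2x_v$ are linear coordinates with $\sum_vy_v=(n-2)s$. The Jacobian matrix of $F$ is $\diag(y)+x\mathbf 1^{\mathsf T}$, and its determinant is $g/(2n-4)$, where
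\[
g=e_1(y)e_{n-1}(y)-(n-2)^2e_n(y)
\]
and $e_j$ is the $j$th elementary symmetric polynomial.

No $y_v$ divides $g$. Writing $a,b,c$ for $e_1,e_{n-2},e_{n-1}$ in the variables $y_2,\dots,y_n$, we have
\[
g=by_1^2+\bigl(ab+c-(n-2)^2c\bigr)y_1+ac.
\]
The discriminant in $y_1$ restricts to $(ab)^2\not\equiv0$ on $y_2=0$. So no repeated factor of $g$ involves $y_1$, and by symmetry $g$ is squarefree.

Since $d$ is generic in $H$, a critical point $x$ over $d$ is a generic point of a component of $\{g=0\}$ that dominates $H$. Hence it has ramification index two, all its $y_v$ are nonzero, and the image of the Jacobian matrix is the tangent space of $H$ at $d$. A nonzero covector $\ell$ vanishing on this tangent space satisfies $\ell_vy_v=-\ell\cdot x$ for all $v$. It follows that $y$ is proportional to $(1/\ell_v)_v$. This determines $x$ up to a scalar, and $F(x)=d$ determines the scalar up to sign. Thus exactly one point of the fiber is ramified, and the loop acts by a transposition.

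By Lemma~\ref{lem:contract}, the monodromy group of the $\beta$-SBM is a subgroup of the stated product. Suppose that $n_i\ge3$, and vary only the data on dyads inside $V_i$. Then $d^i$ ranges over the whole affine hyperplane on which its last coordinate equals $c_i\ne0$, while $d^j$ stays fixed for $j\ne i$. The map $Y_{n_i+1}\to\C^{n_i+1}$ commutes with scaling, so its restriction over this hyperplane has the same monodromy group. Hence each factor of the product is realized.
\end{proof}

\subsection{Proof of Theorem \ref{thm:weights}}

General weights do not allow a reduction to one equation as in Lemma~\ref{lem:oneblock}. We use a reformulation in terms of eigenvectors.

\begin{definition}
A vector in $\C^n$ is \emph{pure} if it lies in $\R^n\cup\ii\R^n$. A real symmetric matrix $S$ is \emph{totally real} if every $x\in\C^n$ with $F_S(x)\in\R^n_{>0}$ is pure.
\end{definition}

Total reality is unchanged if $S$ is replaced by $\pm\Delta S\Delta$ with $\Delta$ real, diagonal, and invertible, because $F_{-S}(x)=F_S(\ii x)$ and $F_{\Delta S\Delta}(x)=F_S(\Delta x)$. Part 2 of the next lemma is an elementary instance of the principle that maps with real fibers are unramified \cite{KS}.

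\begin{lemma}\label{lem:spectral}
Let $S$ be a real symmetric matrix.
\begin{enumerate}
\item The matrix $S$ fails to be totally real if and only if there are a positive diagonal matrix $D$ and nonzero real vectors $a,b$, with no common zero coordinate, such that $Sa=Da$ and $Sb=-Db$.
\item If $S$ is totally real, then $F_S$ is a local isomorphism at every $x$ with $F_S(x)\in\R^n_{>0}$.
\item If a weight matrix $W$ is not totally real, then \eqref{eq:wlik} has a nonreal solution for some positive data.
\end{enumerate}
\end{lemma}

\begin{proof}
For positive $d$, the equation $F_S(x)=d$ says that $x$ has no zero entry and $Sx=D\bar x$, where $D=\diag(d_v/|x_v|^2)$. Writing $x=a+\ii b$ proves Part 1.

If such an $x$ is pure, then $Sx=\eta Dx$ with $\eta=\pm1$, and the Jacobian matrix of $F_S$ at $x$ is $\diag(x)(S+\eta D)$. A real null vector of $S+\eta D$, together with the real one of $x$ and $\ii x$, would be a pair as in Part 1. This proves Part 2.

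For Part 3, take $D,a,b$ from Part 1 and put $N=D^{-1/2}WD^{-1/2}$. Rescale $a$ and $b$ separately so that $a'=D^{1/2}a$ and $b'=D^{1/2}b$ are unit vectors. They are eigenvectors of $N$ with eigenvalues $1$ and $-1$, so they are orthogonal. For $x=a+\ii b$ and $d=F_W(x)$ we get $d_v=(a'_v)^2+(b'_v)^2$. Hence $\sum_vd_v=2$ and $0<d_v\le1$.

If $d_v=1$, then the $v$th coordinate vector lies in the span of $a'$ and $b'$, where $N^3=N$. This is impossible because $(N^3)_{vv}>0=N_{vv}$. So $d\in C_n$. Finally, $p(x)$ is not real. Otherwise all products $x_vx_w$ with $v\ne w$ would be real and nonzero, which for $n\ge3$ forces $x$ to be pure.
\end{proof}

Write $S_K$ for the principal submatrix on $K$, and $S/K$ for its Schur complement when $S_K$ is invertible. The principal minors of $S/K$ are $\det S_{K\cup L}/\det S_K$. For a weight matrix, the entries of $W/K$ are $[K;v,w]/\det W_K$. A \emph{triangle} of a symmetric matrix $R$ is a product $R_{vw}R_{wl}R_{lv}$ with $v,w,l$ distinct.

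\begin{definition}
A real symmetric matrix $S$ with all principal minors nonzero is \emph{coherent} if:
\begin{enumerate}
\item[(C1)] principal minors of equal order have equal sign, and
\item[(C2)] for every $K$, including $K=\emptyset$, such that the principal $2\times2$ minors of $S/K$ are negative, every triangle of $S/K$ has the sign of the diagonal entries of $S/K$.
\end{enumerate}
\end{definition}

\begin{lemma}[Reality Lemma]\label{lem:reality}
A real symmetric matrix with all principal minors nonzero is totally real if and only if it is coherent.
\end{lemma}

We postpone the proof to Section~\ref{sec:reality}. Weight matrices have zero diagonal, so we state the obstruction to total reality in a form that also covers them.

\begin{lemma}\label{lem:obstruction}
Let $S$ be real symmetric with $S_K$ invertible, and let $R=(S/K)_L$. Suppose that either
\begin{itemize}
\item $|L|=2$ and the diagonal entries of $R$ have opposite signs, or
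\item $|L|=3$, the diagonal entries of $R$ have a common sign, its principal $2\times2$ minors are negative, and its triangle has the other sign.
\end{itemize}
Then there is an $x$ with $F_S(x)\in\R^n_{\ge0}$ that is supported on $K\cup L$ and satisfies $(Sx)_K=0$, such that $x_L$ has no zero entry and has linearly independent real and imaginary parts. If $x$ is isolated in its fiber under $F_S$, then $S$ is not totally real.
\end{lemma}

\begin{proof}
We first show that $R$ is not totally real. In the first case, scale its diagonal to $(1,-1)$. It then has eigenvalues $\pm\lambda\ne0$, whose eigenvectors span $\R^2$, and Lemma~\ref{lem:spectral} applies.

In the second case, replace $R$ by $\pm\Delta R\Delta$ so that it has unit diagonal and all other entries are less than $-1$. Then $\det R<0$. Choose $y\in\R^3_{>0}$ with $R_{vw}=-y_vy_w$ for $v\ne w$, so that $R=P-yy^{\mathsf T}$ with $P$ positive diagonal. For a diagonal matrix $G$, let
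\[
h(G)=(\lambda_1+\lambda_2)(\lambda_1+\lambda_3)(\lambda_2+\lambda_3),
\]
where the $\lambda_j$ are the eigenvalues of $GR$. This is a real polynomial in $G$. The matrix $P^{-1}R$ has real eigenvalues $1,1,\lambda$, so $h(P^{-1})=2(1+\lambda)^2\ge0$. On the other hand, $h(\diag(1,1,0))=2(1-R_{12}^2)<0$. Hence $h(G)=0$ for some positive diagonal $G$, and $G^{1/2}RG^{1/2}$ has a pair of opposite nonzero eigenvalues. Their eigenvectors have no common zero, since otherwise the third eigenvector would be a coordinate vector. Again Lemma~\ref{lem:spectral} applies.

Now take $a,b$ from Lemma~\ref{lem:spectral} for the original $R$. They are linearly independent. Put $x_L=a+\ii b$ and $x_K=-S_K^{-1}S_{K,L}x_L$, and let the other entries of $x$ vanish. Then $F_S(x)$ equals $F_R(x_L)>0$ on $L$ and is zero elsewhere. If $x$ is isolated in its fiber, it persists when $F_S(x)$ is perturbed to a positive vector, and the perturbed solution is still not pure.
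\end{proof}

Any two sets of equal size are joined by a chain of one-element exchanges. So if the principal minors of some order are nonzero and take both signs, then they do so on two sets of the form $K\cup\{v\}$ and $K\cup\{w\}$. When $S_K$ is invertible, this is the first case of Lemma~\ref{lem:obstruction}.

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
We begin by translating (ii), assuming (i). Let $|K|=r\ge2$. The diagonal of $W/K$ has sign $\varepsilon_r\varepsilon_{r+1}$, and its principal $2\times2$ minors have sign $\varepsilon_r\varepsilon_{r+2}$. A triangle of $W/K$ has the sign of the diagonal exactly when the product in (ii) has sign $\varepsilon_{r+1}$.

Suppose that $\varepsilon_r\varepsilon_{r+2}=-1$, and normalize a principal $3\times3$ submatrix $R$ of $W/K$ to have unit diagonal. Its other entries exceed $1$ in absolute value, and
\[
\det R=1+2R_{12}R_{23}R_{31}-R_{12}^2-R_{23}^2-R_{31}^2
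\]
has sign $\varepsilon_{r+1}\varepsilon_{r+3}$. If this sign is positive, the triangle is automatically positive. Thus (ii) is equivalent to the condition in (C2) for all $K$ with $|K|\ge2$.

Assume (b). Every weight matrix has $\varepsilon_2=-1$ and $\varepsilon_3=1$. For small $\delta>0$, the matrix $W+\delta I$ satisfies (C1). It satisfies (C2) for $K=\emptyset$ because its entries are positive, for $|K|=1$ because the $2\times2$ minors in question are positive, and for $|K|\ge2$ by continuity. So it is totally real by the Reality Lemma.

By Lemma~\ref{lem:finite}, every solution of $F_W(x)=d>0$ is isolated. It is therefore a limit of solutions for $W+\delta I$, and so it is pure. Thus $W$ is totally real. For admissible data, every solution of \eqref{eq:wlik} is now $p(x)$ with $x$ pure, and hence is real. By Lemmas~\ref{lem:finite} and~\ref{lem:spectral}, the finite map $d\colon X_W\to\C^n$ is a local isomorphism at each solution. There are therefore $\nu(n)$ solutions, which proves (a).

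Assume (a). By Lemma~\ref{lem:finite}, the principal minors of order at least two are nonzero, and by Lemma~\ref{lem:spectral}, $W$ is totally real. If (i) or (ii) fails, then Lemma~\ref{lem:obstruction} applies with some $K$ of size at least two. The resulting $x$ has at least three nonzero entries. Indeed, if $|L|=2$ and $x_K=0$, then the positive matrix $W_{K,L}$ would annihilate two independent vectors of $\R^2$. So $x$ is isolated in its fiber by Lemma~\ref{lem:finite}. Then $W$ is not totally real, a contradiction.
\end{proof}

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:known}]
Suppose that $\Omega$ has one positive eigenvalue. Repeating or deleting rows and the matching columns cannot increase the number of positive eigenvalues. So a principal submatrix of $W$ of order $r\ge2$ is a matrix with at most one positive eigenvalue minus a positive diagonal matrix. It thus has at least $r-1$ negative eigenvalues, and the last one is positive because the trace is zero. Hence $\varepsilon_r=(-1)^{r-1}$, and Theorem~\ref{thm:weights} gives Part 1.

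For Part 2, rescale so that $\Omega_{ii}=1$, which does not change $X_W$. Let $\lambda>0$ be the second largest eigenvalue of $\Omega$, and assume that $n_i>\max(1,2/\lambda)$ for all $i$. The matrix
\[
\Omega-\diag(2/n_1,\,2\theta/n_2,\dots,2\theta/n_k)
\]
has at least two positive eigenvalues for $\theta=1$ and at most one for large $\theta$. So for some $\theta>1$ it has a real null vector $y\ne0$.

Let $Z=\{1\}\cup\{i:y_i=0\}$, and set $a_v=y_i/n_i$ for $v\in V_i$. On each block $V_i$ with $i\in Z$, let $D_{vv}=1$ and let $b$ have nonzero entries that sum to zero. On the other blocks, let $D_{vv}=2\theta-1$ and $b_v=0$. For $v\in V_i$ we get $(Wa)_v=(\Omega y)_i-a_v=D_{vv}a_v$ and $(Wb)_v=-b_v=-D_{vv}b_v$. The vectors $a$ and $b$ have no common zero, so Parts 1 and 3 of Lemma~\ref{lem:spectral} finish the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:trees}]
The tree has leaves $0,\dots,n$ and no vertex of degree two. Give a symmetric $n\times n$ matrix $\kappa$ the real linear coordinates $p_{ab}=-\kappa_{ab}$ for $1\le a<b$ and $p_{0a}=\sum_b\kappa_{ab}$. For an edge $e$, let $c_e$ be the sum of $p_{ab}$ over the pairs of leaves whose path contains $e$. We use the following facts from \cite[Section 2 and Proposition 3.1]{BCE}. The inverse of a critical point lies in the closure of the set $p_{ab}=\prod_{e\in\mathrm{path}(a,b)}t_e$, and it has the same values $c_e$ as the inverse of the sample covariance matrix. Each $c_e$ is then the sum of the entries of a principal submatrix of a positive definite matrix, so $c_e>0$.

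For edges $e\ne f$ at an internal vertex $v$, let $q^v_{ef}$ be the sum of $p_{ab}$ over the paths containing both. On the parametrized set, $q^v_{ef}=x^v_ex^v_f$, where $x^v_e$ sums the products of the $t$'s over the paths from $v$ through $e$ to a leaf. For an internal edge $e=vw$ we also have $x^v_ex^w_e=t_ec_e$. Hence, on the closure as well, $q^v\in Y_{\deg v}$ and
\[
p_{ab}\prod_e c_e=\prod_v q^v_{e(v)f(v)}.
\]
Here $e$ and $v$ run over the internal edges and internal vertices of the path from $a$ to $b$, and $e(v),f(v)$ are the edges of that path at $v$. The degrees of $q^v$ are the positive numbers $c_e$, so $q^v$ is real by Lemma~\ref{lem:oneblock}. Therefore $p$ is real.
\end{proof}

\section{Proof of the Reality Lemma}\label{sec:reality}

Throughout this section, $S$ is a real symmetric $n\times n$ matrix with all principal minors nonzero. Then $F_S(x)=0$ only for $x=0$. So $F_S$ is proper, and each of its fibers has $2^n$ points counted with multiplicity. We call $S$ \emph{generic} if all of its minors are nonzero. Generic matrices are dense among symmetric matrices, and their principal submatrices and Schur complements are generic.

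We first reduce total reality to the injectivity of a map between two cubes, and then prove injectivity by induction. Cubes of complementary solutions are a standard tool for linear complementarity problems \cite{SW,CPS}, and our counting step follows the parity argument for pseudo unique sink orientations \cite{BG}.

\subsection{Constructing sign vectors from complementary solutions}

The \emph{sign vector} of a pure vector $z$ or $\ii z$, with $z$ real, is $\sign z$.

\begin{lemma}\label{lem:signs}
Let $S$ be generic and fix any $d\in\R^n_{>0}$. Then $S$ is totally real if and only if $F_S(x)=d$ has $2^n$ pure solutions with pairwise distinct sign vectors.
\end{lemma}

\begin{proof}
For $\sigma\in\{\pm1\}^n$ and $\eta=\pm1$, consider the open cone
\[
\Sigma(\sigma,\eta)=\{z\in\R^n:\ \sign z=\sigma,\ \sign Sz=\eta\sigma\}
\]
and the map $\eta F_S\colon\Sigma(\sigma,\eta)\to\R^n_{>0}$. This map is proper, because $F_S$ is proper and has a zero coordinate at each boundary point of the cone. The pure solutions with sign vector $\sigma$ correspond to the preimages of $d$ in $\Sigma(\sigma,1)$, by $x=z$, and in $\Sigma(\sigma,-1)$, by $x=\ii z$.

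Suppose that there are $2^n$ pure solutions with distinct sign vectors. Then they are all the solutions, and they are simple. So there are $2^n$ cones in each of which $d$ is a regular value with one preimage. On each of these cones the map has degree one modulo two, and hence is surjective. Every positive vector therefore has $2^n$ distinct pure preimages, and $S$ is totally real.

Conversely, let $S$ be totally real. By Lemma~\ref{lem:spectral}, the map on each cone is a local diffeomorphism. Its image is open and closed, so each nonempty cone contains a preimage of $d$. It remains to show that for each $\sigma$, at least one of $\Sigma(\sigma,1)$ and $\Sigma(\sigma,-1)$ is nonempty.

Put $M=\diag(\sigma)S\diag(\sigma)$. Ville's theorem of the alternative \cite{CPS} states that if no $z>0$ has $Mz>0$, then some nonzero $y\ge0$ has $M^{\mathsf T}y\le0$. If both cones were empty, applying it to $M$ and $-M$ would give nonzero $y,y'\ge0$ with $My\le0$ and $My'\ge0$. By symmetry $y'^{\mathsf T}My=0$. So $My$ vanishes on the support $I'$ of $y'$, and $My'$ vanishes on the support $I$ of $y$. The submatrix $M_{I',I}$ then has dependent rows and dependent columns. Its maximal minors vanish, contrary to genericity.
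\end{proof}

We apply this lemma with $d$ near a coordinate vector $\mathbf e_v$, where the equations can be solved explicitly.

\begin{definition}
Let $S$ be generic and fix $v\in[n]$. For $J\subseteq[n]\setminus\{v\}$, let $z^J$ be the unique real vector supported on $J\cup\{v\}$ with $z^J_v=1$ and $(Sz^J)_J=0$. Put $\eta_J=\sign(Sz^J)_v$, and define $\phi_v(J)\in\{\pm1\}^{[n]\setminus\{v\}}$ by
\[
\phi_v(J)_l=\begin{cases}\sign z^J_l&\text{if }l\in J,\\ \eta_J\sign(Sz^J)_l&\text{if }l\notin J.\end{cases}
\]
By Cramer's rule, every number whose sign is taken here is, up to sign, a ratio of minors of $S$, and so is nonzero.
\end{definition}

\begin{lemma}\label{lem:cube}
Let $S$ be generic and fix any $v\in[n]$. Then $S$ is totally real if and only if $\phi_v$ is a bijection.
\end{lemma}

\begin{proof}
The $2^n$ distinct vectors $\pm z^J/\sqrt{(Sz^J)_v}$ solve $F_S(x)=\mathbf e_v$. So they are all the solutions, and they are simple. By the inverse function theorem for the real maps $\eta_JF_S$, they continue to pure solutions for every positive $d$ near $\mathbf e_v$.

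Let $z$ be the real vector that continues the positive multiple of $z^J$, so that $\eta_JF_S(z)=d$. On $J\cup\{v\}$ it has the signs of $z^J$. For any other $l$, the inequality $\eta_Jz_l(Sz)_l>0$ gives $\sign z_l=\eta_J\sign(Sz^J)_l$. The sign vectors of the $2^n$ solutions are therefore $\pm(1,\phi_v(J))$, with the coordinate $v$ listed first. Now apply Lemma~\ref{lem:signs}.
\end{proof}

In particular, whether $\phi_v$ is a bijection does not depend on $v$. The induction below uses this freedom.

\subsection{Proof of Reality Lemma}

\begin{proof}[Proof of Lemma~\ref{lem:reality}]
If $S$ is not coherent, then one of the two cases of Lemma~\ref{lem:obstruction} occurs. All fibers of $F_S$ are finite, so $S$ is not totally real.

Now let $S$ be coherent. Coherence is an open condition, and a solution of $F_S(x)=d>0$ that is not pure would persist under perturbation of $S$. So we may assume that $S$ is generic. We use induction on $n$, the case $n=1$ being clear. Let $n\ge2$. Replacing $S$ by $\pm\Delta S\Delta$ with $\Delta$ positive diagonal preserves coherence, so we may assume that $S$ has unit diagonal.

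By (C1), the numbers $1-S_{vw}^2$ with $v\ne w$ have a common sign $\eta$. If $\eta=1$, choose $v\neq w$ with $|S_{vw}|$ as small as possible. If $\eta=-1$, choose them with $|S_{vw}|$ as large as possible. We claim that $\phi_v(\emptyset)$ and $\phi_v(\{w\})$ differ in the coordinate $w$ and in no other.

We have $z^\emptyset=\mathbf e_v$ and $z^{\{w\}}=\mathbf e_v-S_{vw}\mathbf e_w$. Hence $\phi_v(\emptyset)_l=\sign S_{vl}$ for all $l\neq v$, while
\[
\phi_v(\{w\})_w=-\sign S_{vw},\qquad
\phi_v(\{w\})_l=\eta\sign(S_{vl}-S_{vw}S_{wl})\quad(l\ne v,w).
\]
If $\eta=1$, then $|S_{vw}S_{wl}|<|S_{vw}|\le|S_{vl}|$, so the last sign is $\sign S_{vl}$. If $\eta=-1$, then $|S_{vw}S_{wl}|>|S_{vw}|\ge|S_{vl}|$, so it is $\sign(S_{vw}S_{wl})$. This equals $\sign S_{vl}$ by (C2) with $K=\emptyset$. The claim follows.

For $\tau\in\{\pm1\}^{[n]\setminus\{v\}}$, let $\mu(\tau)$ be the number of sets $J$ with $\phi_v(J)=\tau$. Fix $l\ne v$ and delete the coordinate $l$ from $\phi_v(J)$. On the sets $J$ not containing $l$, the resulting map is the map $\phi_v$ of the principal submatrix $S_{[n]\setminus\{l\}}$. On the sets containing $l$, it is the map $\phi_v$ of $S/\{l\}$, evaluated at $J\setminus\{l\}$. Indeed, when $(Sz)_l=0$, the other entries of $Sz$ are obtained by applying $S/\{l\}$ to the other entries of $z$.

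Both smaller matrices are generic and coherent. For the second this follows from the identity $(S/\{l\})/K=S/(K\cup\{l\})$. By induction and Lemma~\ref{lem:cube}, both maps are bijections. Therefore
\[
\mu(\tau)+\mu(\tau')=2\qquad\text{whenever $\tau$ and $\tau'$ differ in exactly one coordinate.}
\]
The claim provides one such pair with $\mu(\tau)\ge1$ and $\mu(\tau')\ge1$, so both values equal $1$. Since the cube is connected, $\mu$ equals $1$ everywhere. Thus $\phi_v$ is a bijection, and $S$ is totally real by Lemma~\ref{lem:cube}.
\end{proof}

\end{document}
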